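# An exact martingale formula for the dimension-free complexity of split equilibrium problems and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately a split equilibrium problem can be solved with a given number of applications of its linear operator and the adjoint, when all other computation is free. Let $X,Y$ be real Banach spaces and let $1<r<\infty$, $r\ne2$. Consider all problems between a reflexive subspace of $\ell_r(X)$ and a reflexive quotient of $\ell_r(Y)$ in which the two equilibrium sets are closed and convex, and the operator and some solution have norm at most one. We prove that the best worst-case residual after $2N-1$ applications equals a martingale constant $\sigma_N(X,Y)$. The value is the same for deterministic and randomized methods.

Two consequences follow. Over all $p$-uniformly convex domains and $q$-uniformly smooth ranges, with $(p,q)\ne(2,2)$, the optimal order is $N^{-(1+1/p-1/q)}$. Also, the class generated by $X,Y$ admits a polynomial rate exactly when $X$ or $Y$ has an equivalent uniformly convex norm. An application to the LASSO problem is included.

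**Mathematics Subject Classification (2020).** 47J25, 65K15, 90C60, 46B09

**Keywords.** split equilibrium problem, oracle complexity, randomized method, martingale, uniformly convex Banach space

## 1. Introduction

Let $C\subseteq E$ and $Q\subseteq F$ be nonempty closed convex sets in real Banach spaces, and let $A:E\to F$ be bounded and linear. For a bifunction $f$ on $C$, put $EP(f,C)=\{x\in C: f(x,y)\ge0\ \forall y\in C\}$. Given a second bifunction $g$ on $Q$, the *split equilibrium problem* $(SEP)$ of Moudafi [18] reads

$$\text{“Find}\quad x^*\in EP(f,C)\quad\text{with}\quad Ax^*\in EP(g,Q)\text{”.}\tag{1.1}$$

For $f=g=0$ this is the split feasibility problem of Censor and Elfving [5]. In 2002, Byrne [4] solved the latter in Euclidean spaces by the iteration

$$x_{n+1}=P_C\big(x_n-\lambda A^*(I-P_Q)Ax_n\big),$$

which uses the operator only through products with $A$ and $A^*$. In 2008, Schöpfer, Schuster and Louis [25] extended this approach to $p$-uniformly convex, uniformly smooth spaces.

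In the same spaces, Safari, Moradlou and Khalilzadeh [24] proposed a hybrid proximal method for (1.1). Each of its iterations ends with a Bregman projection

$$x_{n+1}=\Pi_{D_n\cap A^{-1}(E_n)}(x_n),\qquad D_n\subseteq C,\quad E_n\subseteq Q.$$

Thus every iteration contains a complete split feasibility problem. This raises two questions. How many products with $A$ and $A^*$ does a split problem cost in a given Banach geometry? Is uniform convexity needed to keep that cost moderate?

In Hilbert spaces the optimal order of the residual is $1/N$; see Nemirovski [19] and Ouyang and Xu [21], and see [3, 6] for related bounds against randomized methods. In uniformly convex spaces, upper bounds follow from the accelerated methods of Nemirovski and Nesterov [20]. The non-Euclidean lower bounds in [7, 11] hide a general nonlinear function behind the oracle, so they do not apply when only a linear operator is unknown. Recent work on the matrix-vector model [13, 14, 16] treats games on simplices and Euclidean balls. We know of no earlier result that determines this cost in a general Banach geometry.

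In this paper we determine it exactly for the class generated by any two Banach spaces $X,Y$. The class consists of problems between reflexive subspaces of $\ell_r(X)$ and reflexive quotients of $\ell_r(Y)$. For $r\neq2$, its minimax residuals satisfy

$$e^{\rm det}_{2N-1}(X,Y)=e^{\rm ran}_{2N-1}(X,Y)=\sigma_N(X,Y)\qquad(N\ge1).\tag{1.2}$$

The constant $\sigma_N$ is defined through two martingales and makes no reference to algorithms. The value does not improve if each product is replaced by a batch of products with the same operator.

Only products are counted in (1.2), and the optimal method is not claimed to be efficient otherwise. The lower bound concerns the worst pair of spaces in the class, which need not be $(X,Y)$ itself.

The upper bound adapts the minimax and potential technique of online learning [1, 9], where martingale inequalities are known to govern regret [27]. The lower bound uses a chain in the style of [19] and hides it in two trees under nested Gaussian noise. It borrows likelihood-ratio arguments from [23, 26] and the idea of round elimination from [17]. We do not use the convergence theorem of [24].

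Section 2 fixes the model and defines $\sigma_N$. Section 3 proves (1.2). Section 4 finds the optimal exponents in uniformly convex spaces and shows that uniform convexity is necessary for a polynomial rate in the above class. Section 5 treats Hilbert spaces and the LASSO problem.

## 2. Preliminaries

Throughout, $X,Y$ are nonzero real Banach spaces and $1<r<\infty$. A prime on an exponent denotes its conjugate, $B_E$ is the closed unit ball of $E$, and $|\cdot|_t$ is the $\ell_t$ norm. The symbols $\epsilon_1,\epsilon_2,\dots$ denote independent random signs. All martingales are defined on finite probability spaces, and their first terms need not be constant.

### 2.1. Convexity and smoothness

A space is *$p$-uniformly convex* if its modulus of convexity is at least $c\varepsilon^p$ for some $c>0$. It is *$q$-uniformly smooth* if its modulus of smoothness is at most $K\tau^q$ for some $K$. We use the following facts; see [8, 22].

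**(F1)** A space is $q$-uniformly smooth exactly when its dual is $q'$-uniformly convex. Both properties pass to subspaces and quotients. If $X$ is $p$-uniformly convex, then $L_r(\mu;X)$ is $\max\{p,r\}$-uniformly convex. A $p$-uniformly convex space satisfies, for some $c>0$,

$$\big\|\tfrac{x+y}2\big\|^p+c\|x-y\|^p\le\tfrac12\big(\|x\|^p+\|y\|^p\big).\tag{2.1}$$

**(F2)** (James, Enflo, Pisier.) Call $X$ *superreflexive* if it has an equivalent uniformly convex norm. This property is self-dual, and it implies the existence of an equivalent $p$-uniformly convex norm for some $p$. If $X$ is not superreflexive, then for every $m$ there are $x_1,\dots,x_m\in B_X$ and $f_1,\dots,f_m\in B_{X^*}$ with $f_i(x_l)=\frac12$ for $i\le l$ and $f_i(x_l)=0$ for $i>l$.

### 2.2. Problems and methods

Suppose that $f$ vanishes on the diagonal, is pseudomonotone, is convex and lower semicontinuous in its second argument, and is upper semicontinuous along segments in its first. Minty's lemma then gives $EP(f,C)=\{x\in C:f(y,x)\le0\ \forall y\in C\}$, which is closed and convex. These hypotheses cover both bifunctions of [24].

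If $\|A\|\le L$ and (1.1) has a solution of norm at most $R$, we rescale to $L=R=1$; residuals scale by $LR$. We then put $S=EP(f,C)\cap B_E$ and $T=EP(g,Q)$.

Accordingly, a *problem* consists of $E,F$ and closed convex sets $S\subseteq B_E$, $T\subseteq F$. Every such pair of sets arises already with $f=g=0$. An operator is *feasible* if $\|A\|\le1$ and $A(S)\cap T\ne\emptyset$. We consider only problems that have a feasible operator.

A *method* knows the problem but not $A$. It makes adaptive *queries* $x\mapsto Ax$ or $w\mapsto A^*w$, and it returns $\hat x\in S$. Its *residual* is $\operatorname{dist}(A\hat x,T)$. Its rules are Borel functions of the previous answers and, if it is randomized, of a random seed. They are defined for all possible answers.

A method *has $N$ rounds* if its queries form $2N$ consecutive, possibly empty, batches that use $A^*,A,\dots,A^*,A$ in turn. Queries within a batch may be adaptive. Every method with at most $2N-1$ queries has $N$ rounds.

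The pair $(E,F)$ is *admissible* if $E$ is a reflexive subspace of $\ell_r(X)$ and $F$ is a reflexive quotient of $\ell_r(Y)$, up to isometry. If $X$ and $Y$ are reflexive, then $(X,Y)$ is admissible. Define

$$e_n^{\rm ran}(X,Y)=\sup_{\substack{(E,F)\text{ admissible}\\ S,\,T}}\ \inf_{\substack{\text{methods with}\\ \text{at most }n\text{ queries}}}\ \sup_{A\text{ feasible}}\ \mathbb E\operatorname{dist}(A\hat x,T).$$

Define $e_n^{\rm det}$ in the same way, using deterministic methods.

### 2.3. Staircases

A *staircase matrix* of order $N+1$ has the form

$$\Phi_{jk}=\alpha_j\quad(j<k),\qquad \Phi_{jk}=\gamma_k\quad(j\ge k).$$

Its *height* is $\min_{j\le N}\alpha_j-\max_{k\le N+1}\gamma_k$.

**Definition 2.1.** The constant $\sigma_N=\sigma_N(X,Y)$ is the supremum of the heights of staircase matrices $\Phi$ with the following property. There are martingales $(\xi_j)_{j=1}^{N+1}$ in $\ell_r(X)$ and $(\eta_k)_{k=1}^{N+1}$ in $\ell_{r'}(Y^*)$, with $\|\xi_{N+1}\|_{L_r}\le1$ and $\|\eta_{N+1}\|_{L_{r'}}\le1$, such that

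$$\Big|\sum_{j,k}\Phi_{jk}a_jb_k\Big|\le\Big\|\sum_ja_j\xi_j\Big\|_{L_r}\Big\|\sum_kb_k\eta_k\Big\|_{L_{r'}}\qquad\forall a,b\in\mathbb R^{N+1}.\tag{2.2}$$

We suppress the dependence on $r$. Inequality (2.2) gives $|\Phi_{jk}|\le1$, so $0\le\sigma_N\le2$.

Put $u_j=\xi_j-\xi_{j-1}$ and $v_k=\eta_k-\eta_{k-1}$, with $\xi_0=0$ and $\eta_0=0$. For a finite sequence $a$, extended by zero, let $(\nabla a)_j=a_j-a_{j+1}$. Substituting $\nabla a$ and $\nabla b$ shows that (2.2) is equivalent to

$$|\Psi(a,b)|\le\Big\|\sum_ja_ju_j\Big\|_{L_r}\Big\|\sum_kb_kv_k\Big\|_{L_{r'}},\tag{2.3}$$

where

$$\Psi(a,b)=\gamma_1a_1b_1+\sum_{j=1}^N\big[(\alpha_j-\gamma_j)a_jb_{j+1}+(\gamma_{j+1}-\alpha_j)a_{j+1}b_{j+1}\big].\tag{2.4}$$

**Lemma 2.2.** *Suppose that the conditions of Definition 2.1 hold with $\varepsilon|a|_\infty|b|_\infty$ added to the right side of (2.2). Then the height of $\Phi$ is at most $(1+2(N+1)\sqrt\varepsilon)^2\sigma_N$.*

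**Proof.** Let $R_j=\epsilon_1+\dots+\epsilon_j$ be independent of the given martingales. Then

$$\mathbb E\Big|\sum_j a_jR_j\Big|\ge\max_i\Big|\sum_{j\ge i}a_j\Big|\ge\tfrac12|a|_\infty .$$

Append to each of $\xi_j$ and $\eta_j$ one more coordinate, equal to $2\sqrt\varepsilon R_j$ times a fixed unit vector. By Hölder's inequality, the new martingales satisfy (2.2). Now divide each of them by $c=1+2(N+1)\sqrt\varepsilon$, and divide $\Phi$ by $c^2$. □

### 2.4. Minimax and Gaussian tools

**(F3)** (Kneser [15].) If $\mathcal A$ is a convex family of continuous affine functions on a compact convex set $K$, then $\min_{c\in K}\sup_{\phi\in\mathcal A}\phi(c)=\sup_{\phi\in\mathcal A}\min_{c\in K}\phi(c)$.

Let $G$ be a $k'\times k$ matrix with independent standard Gaussian entries.

**(F4)** (Chevet's inequality; see [10].) For $1<\rho<2$,

$$\mathbb E\sup\{\langle w,Gx\rangle:|x|_2\le1,\ |w|_\rho\le1\}\le\sqrt k+K_\rho\,(k')^{1/\rho'}.$$

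**(F5)** Suppose that $G$ is applied to orthonormal vectors, each chosen from the earlier values and from variables independent of $G$. Let $P$ be the orthogonal projection onto their span. Given these data, $G(I-P)$ is distributed as $\tilde G(I-P)$, where $\tilde G$ is an independent copy of $G$. This follows inductively from rotational invariance. It applies equally to subsequent left multiplications of $G(I-P)$.

## 3. Main results

### 3.1. An optimal method

Fix a problem on an admissible pair $(E,F)$. Replacing $T$ by $T\cap B_F$ preserves the feasible operators and can only increase residuals, so assume $T\subseteq B_F$. Put $h(w)=\sup_{y\in T}\langle w,y\rangle$. Then

$$\operatorname{dist}(y,T)=\sup_{w\in B_{F^*}}\big(\langle w,y\rangle-h(w)\big).\tag{3.1}$$

A *play* is a list of queries and answers

$$(c_1,\hat c_1,\dots,c_{2N},\hat c_{2N})=(w_1,z_1,x_1,y_1,\dots,w_N,z_N,x_N,y_N),$$

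followed by a terminal triple $(A,x_{N+1},w_{N+1})$. We require

$$w_k\in B_{F^*},\quad z_k\in B_{E^*},\quad x_j\in S,\quad y_j\in B_F,\quad\|A\|\le1,\quad Ax_{N+1}\in T.$$

The answers need not be truthful. For a play, define

$$\beta_j=\langle w_{N+1},Ax_j\rangle-h(w_{N+1})\quad(j\le N),\qquad
\Delta_{jk}=\begin{cases}\langle w_k,Ax_j-y_j\rangle,&j<k,\\ \langle A^*w_k-z_k,x_j\rangle,&j\ge k,\ k\le N,\\ 0,&j=k=N+1.\end{cases}$$

Truthful answers give $\Delta=0$.

A *scenario* is a random play on a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_{2N}$, such that each $\hat c_i$ is $\mathcal F_i$-measurable and

$$w_k=\mathbb E[w_{N+1}\mid\mathcal F_{2k-2}],\qquad x_k=\mathbb E[x_{N+1}\mid\mathcal F_{2k-1}]\qquad(k\le N).$$

A mixture of two scenarios is a scenario, since the mixing variable can be included in $\mathcal F_0$.

**Lemma 3.1.** *For every $\varepsilon>0$ there are a probability vector $(\mu_j)_{j\le N}$ and real numbers $\lambda_{jk}$ such that the function*

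$$\mathcal L=\sum_j\mu_j\beta_j+\sum_{j,k}\lambda_{jk}\Delta_{jk}$$

*satisfies $\mathbb E\mathcal L\le\sigma_N+\varepsilon$ in every scenario.*

**Proof.** Let $\mathcal K$ be the closure of the set of vectors $(\mathbb E\beta,\mathbb E\Delta)$ over all scenarios. It is a compact convex subset of a finite-dimensional space. We claim that

$$(\bar\beta,0)\in\mathcal K\ \Longrightarrow\ \min_j\bar\beta_j\le\sigma_N.\tag{3.2}$$

Take a scenario in which $|\mathbb E\Delta_{jk}|\le\theta$ for all $j,k$. The sequences $(x_j)$ and $(w_k)$ are martingales in the unit balls of $\ell_r(X)$ and $\ell_{r'}(Y^*)$. By Hölder's inequality, they satisfy (2.2) with the matrix $\tilde\Phi_{jk}=\mathbb E\langle w_k,Ax_j\rangle$. Put

$$\alpha_j=\mathbb E\langle w_{N+1},y_j\rangle,\qquad\gamma_k=\mathbb E\langle z_k,x_{N+1}\rangle\quad(j,k\le N),\qquad\gamma_{N+1}=\tilde\Phi_{N+1,N+1}.$$

By the measurability of the answers, $\mathbb E\langle w_k,y_j\rangle=\alpha_j$ for $j<k$, and $\mathbb E\langle z_k,x_j\rangle=\gamma_k$ for $j\ge k$, $k\le N$. Hence $\tilde\Phi$ is entrywise within $\theta$ of the staircase matrix defined by $\alpha$ and $\gamma$. Moreover,

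$$\alpha_j\ge\mathbb E\beta_j+\mathbb Eh(w_{N+1})-\theta.$$

Since $Ax_{N+1}\in T$, Jensen's inequality gives

$$\gamma_k\le\tilde\Phi_{N+1,k}+\theta\le\mathbb Eh(w_k)+\theta\le\mathbb Eh(w_{N+1})+\theta.$$

Lemma 2.2 now yields $\min_j\mathbb E\beta_j-2\theta\le(1+2(N+1)^2\sqrt\theta)^2\sigma_N$. Letting $\theta\to0$ proves (3.2).

Consequently, a linear functional $(\mu,\lambda)$ strictly separates $\mathcal K$ from the closed convex set $\{(\bar\beta,0):\min_j\bar\beta_j\ge\sigma_N+\varepsilon\}$, and takes its smaller values on $\mathcal K$. It is bounded below on the second set, so $\mu\ge0$. A deterministic truthful scenario gives a point of $\mathcal K$ with $\Delta=0$, so $\mu\ne0$. Normalizing $\sum_j\mu_j=1$ finishes the proof. □

For a history $H_i=(c_1,\hat c_1,\dots,c_i,\hat c_i)$, let $V_i(H_i)$ be the supremum of $\mathbb E\mathcal L$ over all scenarios, after their first $i$ queries and answers have been overwritten by $H_i$. Define $V_i^+(H_i,c)$ in the same way, with the next query also overwritten by $c$. These functions do not involve the unknown operator.

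---

**Algorithm 1 (Minimax method for split problems)**

**Step 0:** Fix $N$ and $\varepsilon>0$. Take $\mu,\lambda$ from Lemma 3.1. Let $H_0$ be empty and set $k=1$.

**Step 1:** Choose $w_k\in\operatorname{Argmin}_{w\in B_{F^*}}V^+_{2k-2}(H_{2k-2},w)$. Query $z_k=A^*w_k$ and append $(w_k,z_k)$ to the history.

**Step 2:** Choose $x_k\in\operatorname{Argmin}_{x\in S}V^+_{2k-1}(H_{2k-1},x)$.

**Step 3:** If $k=N$, return $\hat x=\sum_{j=1}^N\mu_jx_j$. Otherwise query $y_k=Ax_k$, append $(x_k,y_k)$, increase $k$ by one and go to Step 1.

---

**Remark 3.2.** Each $V_i^+$ is Lipschitz, and it is convex in $c$. By reflexivity, the minima in Steps 1 and 2 are attained. To make the rules Borel, fix equivalent locally uniformly convex norms [28] and choose the minimizer of least norm. This minimizer is the limit, as $\theta\downarrow0$, of the minimizers of $V_i^++\theta\|\cdot\|^2$, which depend continuously on the history.

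**Lemma 3.3.** *Let $c$ minimize $V_i^+(H_i,\cdot)$. Then $V_{i+1}(H_i,c,\hat c)\le V_i(H_i)$ for every answer $\hat c$ in the relevant unit ball.*

**Proof.** Replacing the $(i+1)$-st answer of a scenario by the constant $\hat c$ produces another scenario. Hence $V_{i+1}(H_i,c,\hat c)\le V_i^+(H_i,c)$.

For each scenario, the overwritten expectation of $\mathcal L$ is a weakly continuous affine function of the $(i+1)$-st query. These functions form a convex family. By (F3), it suffices to find, for each scenario, one query at which this function is at most $V_i(H_i)$.

Take $\mathbb Ew_{N+1}$ if $i$ is even and $\mathbb Ex_{N+1}$ if $i$ is odd. Make $\mathcal F_0,\dots,\mathcal F_i$ trivial, replace the first $i$ answers by zero, and recompute the queries as conditional expectations. The result is a scenario whose $(i+1)$-st query is the chosen one and whose later entries are unchanged. Its first $i$ queries and answers are overwritten in any case. Thus the value in question is at most $V_i(H_i)$. □

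**Theorem 3.4.** *Let $1<r<\infty$ and let $(E,F)$ be admissible. Algorithm 1 makes $2N-1$ queries, and $\operatorname{dist}(A\hat x,T)\le\sigma_N+\varepsilon$ for every feasible $A$.*

**Proof.** For the analysis only, complete the history with $(x_N,Ax_N)$. Lemmas 3.1 and 3.3 give $V_{2N}(H_{2N})\le V_0\le\sigma_N+\varepsilon$.

Choose $x^*\in S$ with $Ax^*\in T$, and let $w\in B_{F^*}$. Evaluate $V_{2N}$ on a deterministic scenario with terminal triple $(A,x^*,w)$. The history is truthful, so $\Delta=0$ and $\langle w,A\hat x\rangle-h(w)\le\sigma_N+\varepsilon$. Now apply (3.1). □

### 3.2. The matching lower bound

The answers are exact, so a few random queries would expose an operator of low rank. We therefore conceal the hard operator with noise.

Consider a sequence of random matrices

$$M=D+\Lambda_\nu+\Theta+\tau G\tag{3.3}$$

with the following structure.

- The columns contain $m$ disjoint blocks of size $d$, and the rows contain $m'$ disjoint blocks of size $d'$.
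- The column block $\nu$ and the row block $\nu'$ are uniformly distributed.
- The matrix $\Theta$ equals a random $d'\times d$ matrix $M'$ on the block $(\nu',\nu)$, and vanishes elsewhere.
- The matrix $D$ is deterministic. The matrix $\Lambda_\nu$ is determined by $\nu$ and vanishes outside column block $\nu$.
- The matrix $G$ is standard Gaussian, and $\nu,\nu',M',G$ are independent.

Along the sequence, $m,m',\tau$ may vary. The sizes $d,d'$, the law of $M'$ and a bound on the spectral norm of $\Lambda_\nu$ are fixed.

For each matrix, take a randomized strategy with at most $n$ queries, where $n$ is fixed. It makes a first batch of *right queries* $x\mapsto Mx$, then a second batch of *left queries* $w\mapsto M^\top w$, and then arbitrary further queries.

**Lemma 3.5.** *Assume that $\inf m\tau^2>0$ unless the first batch is empty, and that $m'\tau^2\to\infty$ unless the second batch is empty.*

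(i) *The strategy can be simulated by one that queries only $M'$. The simulation makes no query for the second batch, and at most one query, on the same side, for each other query. The expected total variation distance between the laws of the two outputs, given $M'$, tends to zero.*

(ii) *If $m\to\infty$, the probability of guessing $\nu$ after the first batch tends to zero. If $m'\to\infty$, the probability of guessing $\nu'$ after the second batch tends to zero.*

**Proof.** We may take $D=0$. By Gram–Schmidt and padding, each of the first two batches consists of $n$ vectors, of which the nonzero ones are orthonormal. A superscript will denote restriction to a block. The transcript includes the random seed.

*The first batch.* Let $\mathbb P$ be the joint law of $(M',\nu,\nu')$ and the transcript of the first batch $x_1,\dots,x_n$. Let $\mathbb P_0$ be the corresponding law when the answers are $\tau Gx_i$. Under $\mathbb P_0$, the transcript is independent of $(M',\nu,\nu')$.

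Let $L_i$ be the density of $\mathbb P$ with respect to $\mathbb P_0$ after $i$ answers, with $L_0=1$. For every event $H$ determined by the hidden variables and the transcript up to that time,

$$\mathbb P(H)\le\mathbb P(L_i>t)+t\,\mathbb P_0(H)\qquad(t>0).\tag{3.4}$$

We show by induction that $L_i$ is bounded in $\mathbb P$-probability along the sequence. This is trivial if the batch is empty. Otherwise put $a_i=|(\Lambda_\nu+\Theta)x_i|_2/\tau$. By (F5), under $\mathbb P$,

$$\log L_i=\log L_{i-1}+\tfrac12a_i^2+a_ig_i,$$

where $g_i$ is standard normal. We have

$$a_i\le(\|\Lambda_\nu\|+\|M'\|)\,|x_i^\nu|_2/\tau,\qquad \mathbb E_0|x_i^\nu|_2^2\le1/m.$$

Hence $a_i$ is bounded in $\mathbb P_0$-probability. By (3.4) for $i-1$, it is bounded in $\mathbb P$-probability, and therefore so is $L_i$.

Applying (3.4) with $i=n$, we conclude that

$$\text{convergence to zero in }\mathbb P_0\text{-probability implies the same in }\mathbb P\text{-probability.}\tag{3.5}$$

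*The simulation.* Let $P$ and $R$ be the orthogonal projections onto the spans of the first and second batches. The simulator samples $\nu,\nu',G$ itself. It answers the first batch truthfully, using right queries to $M'$, and so learns $\Theta P$. It answers the second batch with the matrix $\Lambda_\nu+\Theta P+\tau G$. It answers all later queries with

$$\tilde M=\Lambda_\nu+\Theta P+(I-R)\Theta(I-P)+\tau G.$$

Each later answer requires one query to $M'$ on the same side.

Condition on $M',\nu,\nu'$ and the first transcript. In both experiments, the answer to a query $w_i$ of the second batch is the known vector $(MP)^\top w_i$ plus a Gaussian vector with covariance $\tau^2(I-P)$, provided $w_i\neq0$. The mean of this Gaussian vector is $(I-P)\Lambda_\nu^\top w_i$ in the simulation. In the true experiment the mean has the additional term $(I-P)\Theta^\top w_i$.

By the chain rule, the relative entropy of the simulated second batch with respect to the true one is at most

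$$\frac{\|M'\|^2\,\omega_{\nu'}}{2\tau^2},\qquad\text{where }\ \omega_b=\mathbb E_{\rm sim}\sum_i|w_i^b|_2^2 .$$

The conditional expectations $\omega_b$ depend only on $\nu$ and the first transcript, and $\sum_b\omega_b\le n$. Thus $\mathbb E_0\,\omega_{\nu'}\le n/m'$. By (3.5) and Pinsker's inequality, the conditional total variation distance between the second batches tends to zero in $\mathbb P$-probability, and hence in mean.

The matrix $\tilde M$ agrees with all answers given in the first two batches. Its remaining part is

$$(I-R)\tilde M(I-P)=(I-R)(\Lambda_\nu+\Theta+\tau G)(I-P).$$

By (F5), this has the same conditional law as $(I-R)M(I-P)$ has in the true experiment with the same transcript. Later queries therefore add no error. This proves (i).

Under $\mathbb P_0$, a guess of $\nu$ after the first batch succeeds with probability at most $1/m$, so (3.5) gives the first claim of (ii). In the simulation, the conditional probability $\pi_b$ of guessing $b$ after the second batch depends only on $\nu$ and the first transcript. Hence $\mathbb E_0\pi_{\nu'}\le1/m'$. The second claim follows from (3.5) and the total variation estimate. □

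Let $\mathcal S$ and $\mathcal T$ be finite rooted trees with levels $1,\dots,N+1$. In each tree, nodes on the same level have equally many children. Given branches $\mathbf s=(s_1,\dots,s_{N+1})$ and $\mathbf t=(t_1,\dots,t_{N+1})$, and a form (2.4), define $A_{\mathbf{st}}:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal T}$ by

$$\langle w,A_{\mathbf{st}}x\rangle=\Psi(x|_{\mathbf s},w|_{\mathbf t}).$$

Its nonzero entries join neighbours in the list

$$t_1,\ s_1,\ t_2,\ s_2,\ \dots,\ t_{N+1},\ s_{N+1}.\tag{3.6}$$

**Lemma 3.6.** *Fix $N$, $n$, $\Psi$ and $\varepsilon>0$. Let one of $r_1,r_2$ equal $2$, and let the other be $\rho\in(1,2)$. There are trees, independent uniform branches $\mathbf s,\mathbf t$, and a random matrix $Z$ with the following properties.*

(a) *With probability at least $1-\varepsilon$, we have $|\langle w,Zx\rangle|\le\varepsilon|x|_{r_1}|w|_{r_2}$ for all $x,w$.*

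(b) *Every strategy with $N$ rounds and at most $n$ queries to $A_{\mathbf{st}}+Z$ guesses $\mathbf s$ with probability at most $\varepsilon$.*

**Proof.** Assign $r_1$ to $\mathcal S$ and $r_2$ to $\mathcal T$, and call the tree with exponent $2$ Euclidean. After transposing if necessary, this tree indexes the columns. Divide the non-root nodes of (3.6) into groups:

$$\begin{array}{ll}\{t_2,s_2\},\dots,\{t_{N+1},s_{N+1}\}&\text{if }\mathcal T\text{ is Euclidean},\\[2pt] \{t_2\},\{s_2,t_3\},\dots,\{s_N,t_{N+1}\},\{s_{N+1}\}&\text{if }\mathcal S\text{ is Euclidean}.\end{array}$$

The two nodes preceding a group in (3.6) are the roots of two subtrees. Call the product of these subtrees the *rectangle* of the group. Let $Z$ be the sum, over the groups, of independent matrices $\tau G$ placed on their rectangles. Each group has its own $\tau$.

For a given group, let $M$ be the restriction of $A_{\mathbf{st}}$ to its rectangle, plus the noise of this group and of all later groups. Within each tree, identify subtrees rooted on the same level. Then $M$ has the form (3.3), as follows.

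- The indices $\nu$ and $\nu'$ select the Euclidean node and the other node of the group. If a node is absent, there is a single block on that side.
- The matrix $D$ is the entry joining the two roots of the rectangle.
- The matrix $\Lambda_\nu$ is the entry joining the Euclidean node to its predecessor in (3.6). It is zero if that node is absent.
- The matrix $M'$ belongs to the next group. For the last group it is a deterministic $1\times1$ matrix.

We choose the parameters from the last group to the first. When a group is reached, the size and law of $M'$ are already fixed. For a large integer $l$, take

$$m=l,\qquad m'=\lceil l^{\rho'/2}\rceil,\qquad\tau=c\,l^{-1/2},$$

except that $m$ or $m'$ equals $1$ when the corresponding node is absent.

By (F4), the expected norm of this group's noise, in the sense of (a), is at most $Kc$ with $K$ independent of $l$. Fix $c>0$ with $Kc\le\varepsilon^2/(N+1)$. There are at most $N+1$ groups, so Markov's inequality gives (a).

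For nodes that are present, $m\tau^2=c^2$ and $m'\tau^2\to\infty$ as $l\to\infty$, because $\rho'>2$. If $\mathcal T$ is Euclidean, the strategy has $2N$ alternating batches, beginning on the right. If $\mathcal S$ is Euclidean, we put an empty right batch in front, which gives $2N+1$ batches.

Each use of Lemma 3.5(i) passes to the next group, deletes the second batch, and merges the first batch with the third. At the last group, two batches remain in the first case and one in the second. In either case, Lemma 3.5(ii) shows that the probability of guessing which child of $s_N$ is $s_{N+1}$ tends to zero.

Lemma 3.5 applies to arbitrary sequences of strategies, so its limits are uniform over strategies. We can therefore choose each $l$ so that the final success probability, and the error of each simulation, is at most $\varepsilon/(N+1)$. This proves (b). □

**Theorem 3.7.** *Let $1<r<\infty$, $r\ne2$. There is an admissible pair $(E,F)$ with the following property. For all $N,n\ge1$ and $\varepsilon>0$, there are sets $S,T$ such that every randomized method with $N$ rounds and at most $n$ queries has expected residual at least $\sigma_N-\varepsilon$ for some feasible operator. In particular,*

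$$e^{\rm det}_{2N-1}(X,Y)=e^{\rm ran}_{2N-1}(X,Y)=\sigma_N(X,Y).$$

**Proof.** Fix $N$ and $n$. We may assume $\sigma_N>0$. Take $\Phi,\xi,\eta$ as in Definition 2.1, with height $\delta>0$, and let $0<\theta<1$. Put $r_1=\min\{r,2\}$ and $r_2=\min\{r',2\}$. Since $r\neq2$, Lemma 3.6 applies; use it with accuracy $\theta^2$.

*The spaces.* Attach to every node $s$ of $\mathcal S$ on level $j$ a random atom of the $j$-th $\sigma$-algebra of $\xi$. The atom at the root has its original distribution. Given the atom at a node, the atoms at its children are drawn independently with the conditional probabilities. Let $u_s$ be the value of $u_j$ on the atom at $s$.

Along each branch, the variables $u_s$ have the joint law of $(u_j)$. If $s$ is off a branch, then $u_s$ has conditional mean zero given all atoms outside the subtree rooted at $s$, and these include the atoms on the branch. Conditioning on the branch therefore gives

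$$\Big\|\sum_jx(s_j)u_j\Big\|_{L_r}\le\Big\|\sum_{s\in\mathcal S}x(s)u_s\Big\|_{L_r}.\tag{3.7}$$

Let $|x|_*=|x|_r$ if $r<2$, and let $|x|_*=\|\sum_sx(s)\epsilon_s\|_{L_r}$ if $r>2$. In both cases $|x|_{r_1}\le|x|_*\le|x|_1$. Let $E$ be $\mathbb R^{\mathcal S}$ with the norm

$$\|x\|_E=\Big(\Big\|\sum_sx(s)u_s\Big\|_{L_r}^r+\theta^r|x|_*^r\Big)^{1/r}.$$

All probability spaces here are finite, so $E$ embeds isometrically in $\ell_r(X)$. Construct $W=\mathbb R^{\mathcal T}\subseteq\ell_{r'}(Y^*)$ in the same way from $\eta$ and $r'$. Then $F=W^*$ is a quotient of $\ell_r(Y)$. In both $E$ and $W$, the indicator of a branch has norm at most $c=1+(N+1)\theta$.

*The operator and the sets.* Put $A=A_{\mathbf{st}}+Z$, and let $\mathcal G$ be the event in Lemma 3.6(a). On $\mathcal G$, relations (2.3), (3.7) and Hölder's inequality give $\|A\|\le1$.

Suppose that $\mathbf s'$ shares exactly $j$ nodes with $\mathbf s$, and that $\mathbf t'$ shares exactly $k$ nodes with $\mathbf t$. Then, on $\mathcal G$,

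$$|\langle1_{\mathbf t'},A1_{\mathbf s'}\rangle-\Phi_{jk}|\le\zeta:=(N+1)^2\theta^2.\tag{3.8}$$

With $\gamma=\max_k\gamma_k$, define

$$S=c^{-1}\operatorname{conv}\{1_{\mathbf s'}\},\qquad T=\{y\in F:\langle1_{\mathbf t'},y\rangle\le(\gamma+\zeta)/c\ \text{ for every }\mathbf t'\},$$

where $\mathbf s'$ and $\mathbf t'$ range over all branches. These sets do not depend on the hidden branches. Since $\Phi_{N+1,k}=\gamma_k$, (3.8) shows that $A(c^{-1}1_{\mathbf s})\in T$. Thus $A$ is feasible on $\mathcal G$.

*The residual.* Write the output as $\hat x=c^{-1}\sum_{\mathbf s'}\pi(\mathbf s')1_{\mathbf s'}$, where $\pi$ is a probability vector. Sampling a guess from $\pi$ and applying Lemma 3.6(b) gives $\mathbb E\pi(\mathbf s)\le\theta^2$.

For $j\le N$ we have $\Phi_{j,N+1}=\alpha_j\ge\gamma+\delta$. All entries of $\Phi$ lie in $[-1,1]$. Hence, on $\mathcal G$,

$$c\,\langle1_{\mathbf t},A\hat x\rangle\ge\gamma+\delta-2\pi(\mathbf s)-\zeta.$$

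Comparing this with the definition of $T$, and using $\|1_{\mathbf t}\|_W\le c$, we obtain

$$\mathbb E\big[1_{\mathcal G}\operatorname{dist}(A\hat x,T)\big]\ge c^{-2}\big((1-\theta^2)\delta-2\theta^2-2\zeta\big).$$

The right side tends to $\delta$ as $\theta\to0$, and $\delta$ can be taken arbitrarily close to $\sigma_N$. This proves the assertion for a finite-dimensional pair that depends on $N,n,\varepsilon$.

Finally, take the $\ell_r$-sums of these domains and of these ranges, over all $N,n$ and $\varepsilon=1,\frac12,\frac13,\dots$. The resulting pair is admissible. Place $S,T,A$ on the appropriate summand. Residuals are unchanged, and each query reduces to one query on that summand. The stated identity now follows from Theorem 3.4. □

## 4. Application to uniformly convex spaces

Theorems 3.4 and 3.7 reduce questions about algorithms to estimates for $\sigma_N$. We begin with an upper estimate.

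Suppose that $L_r(\mu;X)$ is $p$-uniformly convex, with a constant independent of $\mu$. Conditional expectation gives $\|\xi_{j-1}\|\le\|(\xi_{j-1}+\xi_j)/2\|$. By (2.1),

$$2c\|u_j\|^p\le\|\xi_j\|^p-\|\xi_{j-1}\|^p,\qquad\text{so}\qquad\sum_j\|u_j\|_{L_r}^p\le\frac1{2c}.\tag{4.1}$$

The analogous estimate holds for $(v_k)$. In every space, $\|u_j\|,\|v_j\|\le2$. By (2.3) and (2.4), the height $\delta$ of a staircase satisfies $\delta\le\|u_j\|\|v_j\|$ for $2\le j\le N+1$. Therefore

$$\delta\le\Big(\prod_{j=2}^{N+1}\|u_j\|\Big)^{1/N}\Big(\prod_{j=2}^{N+1}\|v_j\|\Big)^{1/N}.\tag{4.2}$$

To prove sharpness we interpolate with a Hilbert space, a device familiar from Pisier's work [22].

**Lemma 4.1.** *For every $2<t<\infty$ there is a $t$-uniformly convex and $t'$-uniformly smooth space $Z_t$ with the following property. For each $n$ it contains martingale differences $d_1,\dots,d_n$ such that, pointwise,*

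$$\Big\|\sum_kd_k\Big\|\le3n^{1/t},\qquad|\nabla a|_{t'}\le2\Big\|\sum_ka_kd_k\Big\|\quad\forall a\in\mathbb R^n.$$

**Proof.** Consider complex functions $z$ on $\bigcup_{k<n}\{\pm1\}^k$. For $\epsilon\in\{\pm1\}^n$, put

$$b^\epsilon(z)=\big(\epsilon_kz(\epsilon_1,\dots,\epsilon_{k-1})\big)_{k\le n},\qquad\|z\|_0=\max_\epsilon|\nabla b^\epsilon(z)|_1.$$

Let $Z^{(n)}$ be the complex interpolation space between this norm and the Euclidean norm, with parameter $2/t$; see [2]. The map $z\mapsto\nabla b^\epsilon(z)$ has norm at most $1$ into $\ell_1$ at the first endpoint, and at most $2$ into $\ell_2$ at the second. Hence it has norm at most $2$ from $Z^{(n)}$ into $\ell_{t'}$.

Take $d_k=\epsilon_ke_{(\epsilon_1,\dots,\epsilon_{k-1})}$. Then $b^\epsilon(\sum a_kd_k)=a$, which gives the second inequality. Along any sign sequence, the coefficients of $\sum d_k$ are either all equal to $1$ or have the form $(1,\dots,1,-1,0,\dots,0)$. Its two endpoint norms are therefore at most $3$ and $\sqrt n$, which gives the first inequality.

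Interpolating the triangle inequality with the parallelogram law yields

$$\big(\|x+y\|^t+\|x-y\|^t\big)^{1/t}\le2^{1/t}\big(\|x\|^{t'}+\|y\|^{t'}\big)^{1/t'}.$$

By Minkowski's inequality, this passes to $Z_t=(\sum_nZ^{(n)})_{\ell_t}$, which we regard as a real space. For unit vectors it implies

$$\|x+y\|^t+\|x-y\|^t\le2^t,\qquad\tfrac12(\|x+\tau y\|+\|x-\tau y\|)\le(1+\tau^{t'})^{1/t'}.$$

These inequalities give the two required moduli. □

**Theorem 4.2.** *Let $1<q\le2\le p<\infty$ and put $\kappa=1/p+1/q'$.*

(i) *If $X$ is $p$-uniformly convex and $Y$ is $q$-uniformly smooth, then every problem on $(X,Y)$ has a deterministic method with $2N-1$ queries and residual at most $KN^{-\kappa}$. The constant $K$ depends only on the spaces.*

(ii) *Let $(p,q)\ne(2,2)$. There are a $p$-uniformly convex space $E$ and a $q$-uniformly smooth space $F$ with the following property. For every $N$, some problem on $(E,F)$ forces every randomized method with $2N-1$ queries to have worst-case expected residual at least $\frac17(N+1)^{-\kappa}$. If $q=p'$, both spaces can be taken $p$-uniformly convex and $q$-uniformly smooth.*

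**Proof.** (i) Take $r=2$. Relations (F1), (4.1), (4.2) and the arithmetic–geometric mean inequality give $\sigma_N\le KN^{-\kappa}$. Apply Theorem 3.4 with $\varepsilon=N^{-\kappa}$.

(ii) Choose $r\in[q,p]$ with $r\ne2$. Put $n=N+1$ and $\delta=\frac16n^{-\kappa}$.

If $p\ge q'$, take $X=Z_p$ and $Y=\ell_q$. Set $u_j=d_j/(3n^{1/p})$ and $v_k=\epsilon_ke_k/n^{1/q'}$. With $\alpha_j=\delta$ and $\gamma_k=0$,

$$|\Psi(a,b)|=\delta\Big|\sum_{j\le N}(a_j-a_{j+1})b_{j+1}\Big|\le\delta\,|\nabla a|_{p'}|b|_{q'}.$$

If $p<q'$, take $X=\ell_p$ and $Y=Z_{q'}^*$. Set $u_j=\epsilon_je_j/n^{1/p}$ and $v_k=d_k/(3n^{1/q'})$. With $\alpha_j=0$ and $\gamma_k=-\delta$,

$$|\Psi(a,b)|=\delta\,|\langle a,\nabla b\rangle|\le\delta\,|a|_p|\nabla b|_q.$$

In both cases Lemma 4.1 gives (2.3), so $\sigma_N\ge\delta$. Apply Theorem 3.7 with $\varepsilon=\delta/7$. The spaces $E,F$ have the stated properties by (F1). □

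The order in (i) is the one that accelerated methods [20] give for the function $\operatorname{dist}(A\,\cdot\,,T)^q$. The new assertion is its optimality. In particular, for $p>2$ the hypotheses of [24] allow spaces in which no method, even a randomized one, improves on $N^{-2/p}$.

We now turn to the second question of the introduction.

**Theorem 4.3.** *Let $1<r<\infty$. If $X$ or $Y$ has an equivalent uniformly convex norm, then $\sigma_N\le KN^{-\kappa}$ for some $K,\kappa>0$. Otherwise*

$$\sigma_N\ge\frac1{289\,\lceil\log_2(N+1)\rceil}\qquad\text{for every }N.$$

*For $r\neq2$, the same dichotomy holds for $e^{\rm det}_{2N-1}$ and $e^{\rm ran}_{2N-1}$.*

**Proof.** Renorming changes $\sigma_N$ by a bounded factor. The first assertion therefore follows from (F1), (F2), (4.1) and (4.2).

Suppose that neither space is superreflexive, and put $n=N+1$. Take the system of (F2) in $X$, indexed by $\{\pm1\}^n$ in lexicographic order. For a uniform sign vector $\epsilon$, consider the martingale

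$$\zeta_l=\mathbb E[x_\epsilon\mid\epsilon_1,\dots,\epsilon_{l-1}]\in B_X\qquad(l\le n).$$

The number $2f_\epsilon(\zeta_l)$ is the proportion of indices that are at least $\epsilon$, among those sharing its first $l-1$ signs. Hence

$$f_\epsilon\Big(\sum_la_l\zeta_l\Big)=\text{const}-\frac18\sum_i\epsilon_ic_i,\qquad c_i=\sum_{l\le i}2^{l-i}a_l.$$

Since $a_i=c_i-\frac12c_{i-1}$, we have $|a|_2\le\frac32|c|_2$. Symmetry and Khintchine's inequality now give

$$\mathbb E\Big\|\sum_la_l\zeta_l\Big\|\ge\frac{|c|_2}{8\sqrt2}\ge\frac{|a|_2}{17}.\tag{4.3}$$

Let $L=\lceil\log_2n\rceil$. Take independent copies $\zeta^0,\dots,\zeta^{L-1}$ of this martingale, and put

$$\xi_j=L^{-1/r}\big(\zeta^i_{\lceil j/2^i\rceil}\big)_{i=0}^{L-1}.$$

This is a martingale in the unit ball of $\ell_r(X)$. Construct $\eta$ in the same way from $Y^*$ and $r'$.

Let $a^{(i)}$ be the sequence of sums of $a$ over consecutive intervals of length $2^i$. Each pair $j<k$ is separated by the two halves of exactly one dyadic interval. Thus

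$$\Big|\sum_{j<k}a_jb_k\Big|=\Big|\sum_{i<L}\ \sum_{l\text{ odd}}a^{(i)}_lb^{(i)}_{l+1}\Big|\le\sum_{i<L}|a^{(i)}|_2\,|b^{(i)}|_2.$$

By (4.3) and Hölder's inequality, the last sum is at most

$$289L\,\Big\|\sum a_j\xi_j\Big\|_{L_r}\Big\|\sum b_k\eta_k\Big\|_{L_{r'}}.$$

So (2.2) holds with $\alpha_j=1/(289L)$ and $\gamma_k=0$. The final assertion follows from Theorem 3.7. □

## 5. Illustrations

### 5.1. Hilbert spaces

**Example 5.1.** Let $X,Y$ be Hilbert spaces and let $r=2$. In (2.3), take $a_j=(-1)^j$, $b_{j+1}=(-1)^j$ and $b_1=0$. Martingale differences are orthogonal, so the right side is at most $1$. For a staircase of height $\delta$, (2.4) gives $\Psi(a,b)\ge2N\delta$. Hence $\sigma_N\le1/(2N)$. Algorithm 1 therefore reaches the residual $1/(2N)+\varepsilon$ with $2N-1$ products.

### 5.2. The LASSO problem

The application considered in [24] is

$$\min_{|x|_1\le1}\ \varphi(x),\qquad\varphi(x)=\tfrac12|Ax-b|_2^2.\tag{5.1}$$

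Suppose that the columns of $A$ have Euclidean norm at most one. The Frank–Wolfe method uses two products per iteration, and its optimality gap after $N$ iterations is at most $8/(N+2)$ in every dimension [12]. We show that this order is optimal among dimension-free guarantees.

**Corollary 5.2.** *For all $N\ge1$ and $\varepsilon>0$ there are matrix dimensions and a vector $b$ with the following property. Every randomized method that uses $2N-1$ products and returns a point with $|\hat x|_1\le1$ satisfies*

$$\mathbb E\,\varphi(\hat x)-\min_{|x|_1\le1}\varphi(x)\ge\frac1{4(N+1)}-\varepsilon$$

*for some matrix whose columns have norm at most one.*

**Proof.** Apply Lemma 3.6 with $\alpha_j=0$, $\gamma_k=1$, $r_1=3/2$, $r_2=2$, $n=2N-1$ and a small accuracy $\theta$. Put $\zeta=(N+1)\theta$ and $c=(\sqrt2+\zeta)^{-1}$. Index the columns of $A$ by the branches of $\mathcal S$, and define

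$$Ae_{\mathbf s'}=c\,(A_{\mathbf{st}}+Z)1_{\mathbf s'},\qquad b=c\,e_{t_1}.$$

Each product with $A$ or $A^\top$ reduces to one query to $A_{\mathbf{st}}+Z$. Guessing $\mathbf s'$ with probability $|\hat x(\mathbf s')|$ therefore shows that $\mathbb E|\hat x(\mathbf s)|\le\theta$.

By (2.4), $A_{\mathbf{st}}1_{\mathbf s}=e_{t_1}$. If $\mathbf s'$ shares exactly $j\le N$ nodes with $\mathbf s$, then $A_{\mathbf{st}}1_{\mathbf s'}=e_{t_1}-e_{t_{j+1}}$. On the event in Lemma 3.6(a), the columns of $A$ thus have norm at most one, and $\varphi(e_{\mathbf s})\le\zeta^2$. On the same event, pairing $b-A\hat x$ with $1_{\mathbf t}$ gives

$$|A\hat x-b|_2\ge c\Big(\frac{1-|\hat x(\mathbf s)|}{\sqrt{N+1}}-\zeta\Big).$$

Take expectations, apply Jensen's inequality, and choose $\theta$ small enough. □

## 6. Conclusions

For $r\neq2$, we have computed the minimax residual of split problems over the reflexive subspaces of $\ell_r(X)$ and reflexive quotients of $\ell_r(Y)$, for every odd number of products. It equals the staircase constant $\sigma_N(X,Y)$, and neither randomization nor batching lowers it. The formula gives the optimal exponent for prescribed power types $(p,q)\ne(2,2)$. It also shows that a polynomial rate over this class requires an equivalent uniformly convex norm on at least one of the two spaces.

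We have not proved the lower bound for $r=2$, because the noise construction needs one exponent below $2$. It also remains to determine the complexity for an individual pair of spaces, and to find the geometries in which Algorithm 1 can be implemented efficiently.
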